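# A Stochastic Quasi-Newton Method That Matches the Best Preconditioner at Every Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioning accelerates stochastic gradient descent (SGD) but also amplifies its noise. Stochastic quasi-Newton methods leave this balance to a tuned step size and to safeguards. We show that a Bayesian secant update strikes the balance by itself if it is given gradient differences from *independent* batches, which are usually avoided. The resulting stochastic Broyden method (S-Broyden) takes unit steps, uses no function values, and costs $\mathcal O(d^2)$ per iteration in dimension $d$.

Suppose that, on a convex problem, SGD with some fixed preconditioner and step size contracts the expected optimality gap by $1-\delta$. Then S-Broyden converges, with high probability, at any prescribed rate slower than $1-\delta$. Its burn-in is nearly linear in $d$, polynomial in $1/\delta$, and logarithmic in the conditioning. The batch size is arbitrary, and only second moments are needed.

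We also determine the best rate. On stochastic quadratics, no linear method beats a damped Newton method in mean square, and S-Broyden matches that rate. On noiseless Gaussian least squares in high dimension, with batches of size $N\gg\sqrt d$, no algorithm that observes one gradient per batch is asymptotically faster by more than a factor $1+o(1)$.

## 1. Introduction

SGD is slow when the curvature of the objective varies strongly between directions. Multiplying the gradient estimate by a matrix can correct this, but the same matrix multiplies the sampling error. A good preconditioner must therefore account for the curvature, the noise, and the batch size.

Quasi-Newton methods learn a preconditioner from gradient differences. Their stochastic versions normally evaluate both gradients on one batch, so that most of the noise cancels. The update then sees the curvature, but not the noise carried by the step. Stability must be supplied separately, through the step size, damping, or eigenvalue safeguards.

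Carlon, Espath, and Tempone [8] derived stochastic quasi-Newton updates from a prior and a precision-weighted likelihood, aiming to avoid noise amplification. They observed that a more accurate inverse Hessian can perform worse, and they described a trade-off between conditioning and noise. Their convergence theorem takes the quality of the preconditioner as a hypothesis, and their parameters carry the units of the problem. Their work thus raises two questions: which preconditioner is best under noise, and can a quasi-Newton method match it? We answer the first for quadratics and the second for convex problems, in the regime of linear convergence.

### 1.1. Background

Schraudolph, Yu, and Günter [25] introduced same-batch differences for online BFGS. Mokhtari and Ribeiro [23], Byrd et al. [7], and Meng et al. [21] analyzed methods of this type through eigenvalue bounds on the preconditioner. The resulting rates do not improve on those of SGD. Godichon-Baggioni, Lu, and Portier [12] obtained asymptotic efficiency using sampled Hessian–vector products and decreasing steps.

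Without common batches, Irwin and Haber [16] penalized the secant equation and proved convergence to a neighborhood under bounded noise. Their formula coincides with the S-BFGS update of [8]. Menickelly, Wild, and Xie [22] proved linear convergence by controlling the accuracy of the estimates. Hennig [15] and Wills and Schön [26] treated Hessian learning as Gaussian regression, and Li [20] proposed a fitting criterion designed to damp gradient noise.

Another line of work competes with the best fixed preconditioner. With exact gradients, Kunstner et al. [19] came within a factor $\mathcal O(\sqrt d)$ of the best diagonal one. Gao et al. [10] matched the best matrix asymptotically by online learning on hypergradients [1], with an overhead polynomial in the distance to that matrix. The closest work to ours is the stochastic extension by Zhang et al. [27], whose guarantees, as far as we know, rely on large batches or variance reduction.

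Our analysis borrows from several sources. Tracking a weighted Frobenius error goes back to Broyden, Dennis, and Moré [6], and Jiang, Jin, and Mokhtari [17] interpreted such arguments as regret bounds. The determinant argument is standard in online regression [14]. That biased regression in closed loop can produce an optimal controller is the self-tuning principle of Åström and Wittenmark [2] and of Goodwin, Ramadge, and Caines [13].

### 1.2. Contributions

We apply the methodology of [8] to Broyden's update [5], an option mentioned but not developed there, and feed it differences from independent batches.

- **Matching the best preconditioner (Theorem 1).** S-Broyden attains the contraction rate of any fixed preconditioner, step size included, up to an arbitrarily small loss. Conditioning enters only through logarithms in an additive burn-in. The two tuning parameters are dimensionless, and Appendix A removes them.
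- **The best rate on quadratics (Theorem 2).** The optimal mean-square rate over all linear methods is exactly $1-1/\nu$, where $\nu$ is the top eigenvalue of an explicit operator. It is attained by the inverse Hessian divided by $\nu$.
- **Optimality among all algorithms (Theorem 3).** On Gaussian least squares, the same rate is nearly optimal for every algorithm that observes one gradient per batch, even one that knows the Hessian.

To our knowledge, Theorem 1 is the first guarantee of this kind for a quasi-Newton method at an arbitrary batch size.

### 1.3. Problem formulation

For $W\succ0$, we write $\langle u,v\rangle_W=u^\top Wv$ and $\|u\|_W^2=\langle u,u\rangle_W$. The notation $\tilde{\mathcal O}$ hides logarithmic factors. We consider

$$
\text{find } x^*=\arg\min_{x\in\mathbb R^d}F(x), \tag{P}
$$

where $F$ is convex and differentiable and $x^*$ is unique. We observe estimates $g(x,\xi)$ with $\mathbb E\,g(x,\xi)=\nabla F(x)$. Here $\xi$ represents a whole batch, and batches are independent and identically distributed.

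Our benchmark is preconditioned SGD, $x\mapsto x-Hg(x,\xi)$, with the step size absorbed into $H$.

**Definition 1.** Let $0<\delta<1$ and $\epsilon\ge0$. A matrix $H$ is a *$(\delta,\epsilon)$-preconditioner* if there are a matrix $W\succ0$ and a convex function $V$, with $V(x^*)=0$ and $\nabla V=WH\nabla F$, such that

$$
\mathbb E\,V\big(x-Hg(x,\xi)\big)\le(1-\delta)V(x)\qquad\text{whenever }V(x)\ge\epsilon, \tag{1}
$$

$$
\delta\,\|x-x^*\|_W^2\le4\max\{V(x),\epsilon\}\qquad\text{for all }x. \tag{2}
$$

Note that $V\ge0$. The main case is $H\succ0$, $W=H^{-1}$, and $V=F-F(x^*)$. Condition (1) then says that SGD contracts the optimality gap until it reaches the level $\epsilon$. Poor conditioning and noise amplification both reduce $\delta$, so the largest admissible $\delta$ expresses the best compromise between them.

## 2. Bayesian formulation of stochastic Broyden

### 2.1. Derivation of the update

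Let $B_k$ be the current matrix and $(s_k,y_k)$ a curvature pair with precision $p_k>0$. For weights $Q,G_k\succ0$, we combine a Gaussian prior centered at $B_k$ with a Gaussian likelihood for the secant residual. Up to a constant, the negative log posterior is

$$
\tfrac12\operatorname{tr}\big(Q(B-B_k)G_k(B-B_k)^\top\big)+\tfrac{p_k}2\|y_k-Bs_k\|_Q^2. \tag{3}
$$

Unlike [8], we impose no symmetry constraint.

**Proposition 1.** *Let $\ell_k=s_k^\top G_k^{-1}s_k$ and $\gamma_k=1/(\ell_k+1/p_k)$. For every $Q\succ0$, the minimizer of (3) is*

$$
B_k+\gamma_k(y_k-B_ks_k)s_k^\top G_k^{-1}.
$$

*Proof.* The objective is strictly convex. After canceling $Q$, its stationarity condition reads

$$
(B-B_k)(G_k+p_ks_ks_k^\top)=p_k(y_k-B_ks_k)s_k^\top .
$$

The Sherman–Morrison formula gives $p_ks_k^\top(G_k+p_ks_ks_k^\top)^{-1}=\gamma_ks_k^\top G_k^{-1}$. ∎

Since the update does not depend on $Q$, the analysis may use a different weight for each competing preconditioner. Exact inference would also replace $G_k$ by $G_k+p_ks_ks_k^\top$. We retain only a small fraction of this increment.

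### 2.2. Curvature pairs from independent batches

Given an estimate $g_k$ at $x_k$, we take the unit step $s_k=-B_k^{-1}g_k$ to the trial point $z_k=x_k+s_k$. We draw $g_k'$ at $z_k$ from a new batch and set $y_k=g_k'-g_k$. Then

$$
y_k-B_ks_k=g_k'. \tag{4}
$$

The noise of $g_k$ appears in both $s_k$ and $y_k$, so the regression is biased as an estimator of the Hessian. This bias is useful. By (4), the update is driven by the correlation between the step and the next gradient. That correlation detects an excessive step, whether it was caused by curvature or by noise.

### 2.3. Precision and acceptance condition

The method has a target rate $\lambda\in(0,1)$ and a parameter $\rho\ge2$. A tolerance $\tau_k$ shrinks at the target rate, and steps that are too long for it are rejected. We choose the precision by $1/p_k=\max\{\tau_k,\rho\ell_k\}-\ell_k$. Algorithm 1 gives the complete method.

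---

**Algorithm 1** (S-Broyden)

*Input:* $x_0$, an invertible $B_0$, $G_0\succ0$, $\lambda$, $\rho$. Set $\tau_0=1$ and draw $g_0$ at $x_0$.

For $k=0,1,\dots$:

1. Set $s_k=-B_k^{-1}g_k$, $\ z_k=x_k+s_k$, $\ \ell_k=s_k^\top G_k^{-1}s_k$, and $\gamma_k=1/\max\{\tau_k,\rho\ell_k\}$.
2. Draw $g_k'$ at $z_k$ from a new batch.
3. Set
$$
B_{k+1}=B_k+c_k\gamma_k\,g_k's_k^\top G_k^{-1},\qquad G_{k+1}=G_k+\frac{\gamma_k}{\rho}s_ks_k^\top .
$$
Here $c_k=1$, unless this makes $B_{k+1}$ singular, in which case $c_k=1-1/\rho$.
4. If $\rho\ell_k\le\tau_k$, *accept*: set $x_{k+1}=z_k$, $\ g_{k+1}=g_k'$, and $\tau_{k+1}=\lambda\tau_k$.
5. Otherwise, *reject*: set $(x_{k+1},\tau_{k+1})=(x_k,\rho\tau_k)$ if $\rho\tau_k\le1$, and $(x_{k+1},\tau_{k+1})=(x_0,1)$ if not. Draw $g_{k+1}$ at $x_{k+1}$ from a new batch.

---

The determinant of $B_{k+1}$ is affine in $c_k$ and nonzero at $c_k=0$, so every $B_k$ is invertible. Updating $B_k^{-1}$ and $G_k^{-1}$ costs $\mathcal O(d^2)$. An accepted iteration uses one gradient, and a rejected one uses two.

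Next, we establish two deterministic properties of the method. Fix any matrix $H$ and any $W\succ0$, and define

$$
D_k=HB_k-I,\qquad \Psi_k=\tfrac12\operatorname{tr}(WD_kG_kD_k^\top),\qquad \bar z_k=x_k-Hg_k .
$$

Thus $\bar z_k$ is the point that the competitor would reach from $x_k$. Let $\chi$ be the largest eigenvalue of $G_0^{-1}W^{-1}$.

**Lemma 1** (Comparison with a fixed preconditioner). *For every $k$,*

$$
\Psi_{k+1}-\Psi_k\le\gamma_k\langle Hg_k',\bar z_k-z_k\rangle_W+\frac{3\gamma_k}{2\rho}\Big(\|Hg_k'\|_W^2+\|\bar z_k-z_k\|_W^2\Big).
$$

*Proof.* Drop the index $k$, and put $u=Hg'$ and $q=\bar z-z$. Since $Bs=-g$, we have $Ds=-Hg-s=q$. Moreover, $D_{k+1}=D+c\gamma\,us^\top G^{-1}$. Expanding gives

$$
2\Psi_{k+1}-2\Psi_k=2c\gamma\langle u,q\rangle_W+c^2\gamma^2\ell\,\|u\|_W^2+\frac\gamma\rho\|q+c\gamma\ell u\|_W^2 .
$$

We have $1-1/\rho\le c\le1$ and $\gamma\ell\le1/\rho\le1/2$. Hence

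$$
2(c-1)\langle u,q\rangle_W\le\frac{\|u\|_W^2+\|q\|_W^2}{\rho},\qquad c^2\gamma\ell\le\frac1\rho,\qquad\|q+c\gamma\ell u\|_W^2\le2\|q\|_W^2+\|u\|_W^2 .
$$

Substituting these bounds proves the claim. ∎

**Lemma 2** (Number of rejections). *The number of rejections before iteration $k$ is at most*

$$
2\rho^2d\,\log\Big(1+\frac\chi\rho\sum_{j<k}\gamma_j\|s_j\|_W^2\Big).
$$

*Proof.* We have $\det G_{j+1}=(1+\gamma_j\ell_j/\rho)\det G_j$. The factor is always at least one. At a rejection, it equals $1+\rho^{-2}\ge e^{1/(2\rho^2)}$.

On the other hand, $ss^\top\preceq\|s\|_W^2W^{-1}\preceq\chi\|s\|_W^2G_0$ for every $s$. Therefore

$$
G_k\preceq\Big(1+\frac\chi\rho\sum_{j<k}\gamma_j\|s_j\|_W^2\Big)G_0 ,
$$

and taking determinants finishes the proof. ∎

## 3. Convergence and cost analysis

First, Lemma 3 shows that familiar guarantees for SGD fit Definition 1. Then, Theorem 1 shows that S-Broyden competes with every such preconditioner.

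**Lemma 3** (Preconditioned SGD). *Let $\Delta=F-F(x^*)$.*

1. *If $H\succ0$ and $\mathbb E\,\Delta(x-Hg(x,\xi))\le(1-\delta)\Delta(x)$ for all $x$, then $H$ is a $(\delta,0)$-preconditioner with $V=\Delta$.*
2. *Let $P\succ0$. Suppose that $\hat\mu I\preceq P^{1/2}\nabla^2F\,P^{1/2}\preceq\hat LI$ with $\hat\mu>0$, and that $\mathbb E\|g-\nabla F\|_P^2\le\sigma^2$ everywhere. For $0<\eta\le1/\hat L$, the matrix $\eta P$ is an $(\eta\hat\mu/2,\ \eta\hat L\sigma^2/\hat\mu)$-preconditioner with $V=\Delta$.*
3. *Let $F$ be quadratic with Hessian $A$. Suppose that $\mathbb E\|g\|_Q^2\le\delta^{-1}\|\nabla F\|_Q^2$ everywhere, for some $Q\succ0$. Then $\delta A^{-1}$ is a $(\delta,0)$-preconditioner with $V=\frac\delta2\|\nabla F\|_Q^2$.*

*Proof.* For part 1, take $W=H^{-1}$. Only (2) needs proof, and we use the standard argument for quadratic growth [18]. Convexity gives $\mathbb E\,\Delta(x-Hg)\ge\Delta(x)-\|\nabla F(x)\|_H^2$, so $\|\nabla F\|_H^2\ge\delta\Delta$. Along the flow $\dot x=-H\nabla F(x)$,

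$$
-\frac{d}{dt}\sqrt\Delta=\frac{\|\dot x\|_W^2}{2\sqrt\Delta}\ge\frac{\sqrt\delta}2\|\dot x\|_W .
$$

The flow therefore converges to $x^*$ along a path of $W$-length at most $2\sqrt{\Delta(x)/\delta}$.

For part 2, take $W=(\eta P)^{-1}$. Smoothness and strong convexity give

$$
\mathbb E\,\Delta(x-\eta Pg)\le(1-\eta\hat\mu)\Delta(x)+\hat L\eta^2\sigma^2/2,
$$

which implies (1). Strong convexity implies (2).

For part 3, take $W=AQA$. Then $\nabla V=WH\nabla F$ and $\delta\|x-x^*\|_W^2=2V(x)$. The gradient after a step is $\nabla F-\delta g$, and $\mathbb E\|\nabla F-\delta g\|_Q^2\le(1-\delta)\|\nabla F\|_Q^2$. ∎

Part 2 is the setting of the convergence theorem in [8], with a fixed matrix. Part 3 allows relative noise of any size, measured in a norm that the algorithm does not know.

**Theorem 1** (Convergence of S-Broyden). *Let $H$ be any $(\delta,\epsilon)$-preconditioner, let $V(x_0)\ge\epsilon$, and let $\zeta\in(0,1)$. Run Algorithm 1 with*

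$$
\theta:=\lambda-(1-\delta)>0,\qquad\rho\ge\frac{150}{\delta\theta}.
$$

*Let $T$ be the first $k$ with $V(z_k)<\epsilon$, so that $T=\infty$ when $\epsilon=0$. Define*

$$
K=\frac{8\,(\Psi_0+V(x_0))}{\theta\zeta},\qquad R=\Big\lceil4\rho^2d\,\log\big(8\rho^2d\,(1+\chi K)\big)\Big\rceil,\qquad M=(R+1)K .
$$

*With probability at least $1-\zeta$, fewer than $R$ rejections occur before iteration $T$, and*

$$
V(x_k)\le M\min\big\{1,\ \rho^R\lambda^{k-R}\big\}\qquad\text{for all }k\le T. \tag{5}
$$

*If $\epsilon>0$, then on this event the method produces a point with $V<\epsilon$ using at most*

$$
\frac{\log(M/\epsilon)+R\log\rho}{\log(1/\lambda)}+2R \tag{6}
$$

*gradient estimates.*

*Proof.* Let $\mathcal F_k$ be generated by all draws up to and including $g_k$, and let $\mathcal F_{-1}$ be trivial. The quantities $z_k$, $\bar z_k$, $\gamma_k$, $\Psi_k$, $x_{k+1}$, and $\tau_{k+1}$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the vector $g_k'$ is distributed as $g(z_k,\xi)$, and $g_{k+1}$ as $g(x_{k+1},\xi)$. Put $\alpha=1/(\rho\delta)\le\theta/150$ and

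$$
w_k=\frac{V(x_k)}{\tau_k},\qquad\bar w_k=\frac{V(\bar z_k)}{\tau_k},\qquad v_k=\gamma_kV(z_k).
$$

For $k\le T$, the point $x_k$ is $x_0$ or an earlier trial point, so $V(x_k)\ge\epsilon$.

*Step 1: one iteration.* If $V(x)\ge\epsilon$ and $x'$ is arbitrary, then (2) gives

$$
\|x-x'\|_W^2\le2\|x-x^*\|_W^2+2\|x'-x^*\|_W^2\le\frac8\delta\big(2V(x)+V(x')\big). \tag{7}
$$

Taking $x'=x-Hg(x,\xi)$ and using (1), we obtain

$$
\mathbb E\|Hg(x,\xi)\|_W^2\le\frac{24}\delta V(x). \tag{8}
$$

Let $k<T$. Unbiasedness and the convexity of $V$ give

$$
\mathbb E\big[\langle Hg_k',\bar z_k-z_k\rangle_W\,\big|\,\mathcal F_k\big]=\nabla V(z_k)^\top(\bar z_k-z_k)\le V(\bar z_k)-V(z_k).
$$

Insert this into Lemma 1, apply (7) and (8) at $x=z_k$, and use $\gamma_k\le1/\tau_k$. The result is

$$
\mathbb E[\Psi_{k+1}\mid\mathcal F_k]+(1-60\alpha)\,v_k\le\Psi_k+(1+12\alpha)\,\bar w_k . \tag{9}
$$

For $k\le T$, condition (1) gives

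$$
\mathbb E[\bar w_k\mid\mathcal F_{k-1}]\le(1-\delta)\,w_k . \tag{10}
$$

After an acceptance, $w_{k+1}=v_k/\lambda$. After a rejection, $w_{k+1}$ equals $w_k/\rho$ or $w_0$. Since $1/\rho\le\alpha$,

$$
w_{k+1}\le v_k/\lambda+\alpha w_k+w_0\,\mathbf 1\{\text{iteration }k\text{ is rejected}\}. \tag{11}
$$

*Step 2: summation.* Let $S$ be the smaller of $T$ and the first index preceded by $R$ rejections. Then $\{k<S\}\in\mathcal F_k$ and $\{k\le S\}\in\mathcal F_{k-1}$. Define

$$
a_n=\mathbb E\sum_{k\le\min(S,n)}w_k,\qquad b_n=\mathbb E\sum_{k<\min(S,n)}v_k .
$$

Summing (9)–(11) and using $\Psi_k\ge0$ yields

$$
(1-60\alpha)\,b_n\le\Psi_0+(1+12\alpha)(1-\delta)\,a_{n-1},\qquad a_n\le(R+1)w_0+\frac{b_n}\lambda+\alpha a_{n-1}.
$$

By induction, all these quantities are finite. We bound $a_{n-1}$ by $a_n$ and eliminate $b_n$:

$$
\big[(1-60\alpha)(1-\alpha)\lambda-(1+12\alpha)(1-\delta)\big]\,a_n\le\Psi_0+(R+1)w_0=:Y .
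$$

The bracket is at least $\theta-73\alpha\ge\theta/2$. Hence $a_n\le2Y/\theta$, and then $b_n\le6Y/\theta$. Since $8Y/\theta\le\zeta M$, monotone convergence and Markov's inequality show that

$$
\sum_{k\le S}w_k+\sum_{k<S}v_k\le M \tag{12}
$$

with probability at least $1-\zeta$. We work on this event from now on.

*Step 3: rejections.* For $k<S$, both $V(x_k)$ and $V(z_k)$ are at least $\epsilon$. Thus (2) gives $\gamma_k\|s_k\|_W^2\le8(w_k+v_k)/\delta$. Put $c=2\rho^2d$. By Lemma 2, (12), and $8\alpha\le1$, the number of rejections before $S$ is at most

$$
c\log(1+\chi M)\le c\log(1+\chi K)+c\log(2R)\le c\log\big(4c(1+\chi K)\big)+\frac R2-c<R .
$$

The middle inequality uses $\log t\le t-1$ with $t=R/(2c)$. It follows that $S=T$.

For $k\le T$, we now have $\tau_k\le\min\{1,\rho^R\lambda^{k-R}\}$ and $w_k\le M$, which proves (5). Combining (5) with $V(x_k)\ge\epsilon$ bounds $T$. Computing $z_T$ takes at most $T+R$ gradients, which gives (6). ∎

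To interpret the result, fix $\vartheta\in(0,1/2]$, and take $\lambda=1-(1-\vartheta)\delta$ and $\rho=150/(\vartheta\delta^2)$. The cost of reaching accuracy $\epsilon$ becomes

$$
\frac{\log(1/\epsilon)}{-\log\big(1-(1-\vartheta)\delta\big)}+\tilde{\mathcal O}\Big(\frac d{\vartheta^2\delta^5}\Big). \tag{13}
$$

As $\vartheta\downarrow0$, the first term tends to the competitor's bound, including its constant. For $H\succ0$, $W=H^{-1}$, $B_0=LI$, and $G_0=r^2I$, we have

$$
\chi\big(\Psi_0+V(x_0)\big)\le\frac d2\big(L^2\|H\|^2+\|H\|\,\|H^{-1}\|\big)+\frac{\|H\|\,V(x_0)}{r^2}.
$$

Thus the condition number of $H$ and poor choices of $L$ and $r$ cost only logarithms.

The theorem requires neither convex sample functions nor eigenvalue bounds on $B_k$. With additive noise, it reaches the competitor's level $\epsilon$, as in part 2 of Lemma 3. If $\epsilon\downarrow0$ under additive noise at a fixed batch size, then $\delta\downarrow0$ and the burn-in dominates. We claim no improvement over decreasing step sizes in that regime.

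## 4. Quadratic problems

We now determine the best achievable rate. Let

$$
g(x,\xi)=A_\xi(x-x^*),
$$

where $A_\xi$ is symmetric, has finite second moments, and satisfies $\mathbb EA_\xi=A\succ0$. Put $\hat A_\xi=A^{-1/2}A_\xi A^{-1/2}$. On symmetric matrices, define

$$
\Phi(X)=\mathbb E\,[\hat A_\xi X\hat A_\xi]=X+\mathbb E\,[(\hat A_\xi-I)X(\hat A_\xi-I)] ,
$$

and let $\nu$ be the largest eigenvalue of $\Phi$.

The operator $\Phi-\mathrm{Id}$ is self-adjoint for the Frobenius inner product and preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones [4, Chapter 1], its spectral radius is an eigenvalue with an eigenvector $Z\succeq0$. Consequently,

$$
\Phi(Z)=\nu Z,\qquad\|\Phi-\mathrm{Id}\|=\nu-1,\qquad\|\Phi\|=\nu . \tag{14}
$$

If a single sample has the value $\nu_1$, a batch of $N$ independent samples has $\nu=1+(\nu_1-1)/N$.

A *linear method* chooses finitely many points at each iteration and evaluates them on one new batch. Each such point, and the output $\hat x_k$ after $k$ batches, equals $x_0$ plus a linear function of the gradients from earlier batches. The matrix coefficients may depend on the iteration and on the law of $A_\xi$, but not on $x^*$. This class contains all deterministic preconditioner schedules, momentum, averaging, and streaming variance reduction by same-batch differences.

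**Theorem 2** (Optimality of damped Newton).

1. *SGD with $H=A^{-1}/\nu$ satisfies*
$$
\mathbb E\|x_k-x^*\|_A^2\le\sqrt d\,(1-1/\nu)^k\|x_0-x^*\|_A^2 .
$$
2. *For every linear method, every $k$, and every $W\succ0$, there is an $x^*\ne x_0$ with*
$$
\mathbb E\|\hat x_k-x^*\|_W^2\ge(1-1/\nu)^k\|x_0-x^*\|_W^2 .
$$

The proof applies the orthogonality principle of filtering with multiplicative noise [24] to a prior with covariance $Z$. For the scalar counterpart in control, see [9].

*Proof.* Change variables so that $A=I$ and $x_0=0$. A step with $H=\eta I$ transforms the second moment $P$ of the error into

$$
(1-\eta)^2P+\eta^2(\Phi-\mathrm{Id})(P).
$$

By (14), this map has norm and spectral radius $1-2\eta+\eta^2\nu$. Taking $\eta=1/\nu$ and using $\operatorname{tr}P\le\sqrt d\,\|P\|_F$ proves part 1.

For part 2, draw $x^*\sim\mathcal N(0,Z)$ independently of the batch matrices $A_0,A_1,\dots$. Let $n_k$ be the damped Newton iterates on these batches. Their errors $e_k=n_k-x^*$ obey $e_{k+1}=e_k-A_ke_k/\nu$.

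Define spaces of square-integrable random variables as follows. Let $\mathcal H_0=\{0\}$. Let $\mathcal H_{k+1}$ be spanned by the coordinates of $A_ke_k$ and by the products $\omega h$, where $h\in\mathcal H_k$ and $\omega$ is either $1$ or an entry of $A_k$. The gradient at a point $x$ equals $A_ke_k+A_k(x-n_k)$. By induction, $\mathcal H_k$ contains the coordinates of $n_k$, of $\hat x_k$, and of all query points at iteration $k$.

We claim that the coordinates of $e_k$ are orthogonal to $\mathcal H_k$ and that

$$
P_k:=\mathbb E[e_ke_k^\top]=(1-1/\nu)^kZ .
$$

Both statements hold for $k=0$. If they hold for $k$, independence of $A_k$ and (14) give

$$
\mathbb E[\omega h\,e_{k+1}]=\mathbb E[\omega(I-A_k/\nu)]\;\mathbb E[h\,e_k]=0,\qquad
\mathbb E[e_{k+1}(A_ke_k)^\top]=P_k-\frac{\Phi(P_k)}\nu=0 . \tag{15}
$$

Hence $P_{k+1}=\mathbb E[e_{k+1}e_k^\top]=(1-1/\nu)P_k$, which proves the claim. Orthogonality now yields

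$$
\mathbb E\|\hat x_k-x^*\|_W^2=\mathbb E\|\hat x_k-n_k\|_W^2+\mathbb E\|e_k\|_W^2\ge(1-1/\nu)^k\,\mathbb E\|x^*\|_W^2 .
$$

Since $x^*\ne0$ almost surely, some fixed nonzero $x^*$ satisfies the stated bound. ∎

For the worst-case rate on these problems, noise therefore determines only the scale of the optimal preconditioner. A more conservative shape gains nothing. Moreover, (15) says that the optimal step is uncorrelated with the next gradient, which is the correlation that drives S-Broyden.

**Corollary 1** (S-Broyden on quadratics). *Let $0<\vartheta\le1/4$ and $r\ge\|x_0-x^*\|$, with $r>0$. Run Algorithm 1 with*

$$
\lambda=1-\frac{1-2\vartheta}\nu,\qquad\rho=\frac{200\nu^2}\vartheta,\qquad B_0=\|A\|I,\qquad G_0=r^2I .
$$

*With probability at least $1-\zeta$,*

$$
F(x_k)-F(x^*)\le\|A\|\,r^2\,\lambda^{k-k_0}\qquad\text{for all }k,
$$

*where $k_0=\tilde{\mathcal O}(d\nu^5/\vartheta^2)$ depends logarithmically on $1/\zeta$ and on the condition number of $A$.*

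*Proof.* Let $\delta=(1-\vartheta)/\nu$ and $\hat Q=\sum_{j\ge0}\delta^j\Phi^j(I)$. By (14),

$$
I\preceq\hat Q\preceq(\sqrt d/\vartheta)I,\qquad\Phi(\hat Q)=(\hat Q-I)/\delta\preceq\hat Q/\delta .
$$

Thus part 3 of Lemma 3 applies with $Q=A^{-1/2}\hat QA^{-1/2}$. The corresponding weight satisfies $A\preceq W\preceq(\sqrt d/\vartheta)A$, and $F-F(x^*)\le V/\delta$. Apply (5) with $\theta=\vartheta/\nu$. ∎

In particular, batches of size $\lceil\nu_1\rceil$ give $\nu\le2$. The total number of samples needed for relative accuracy $\epsilon$ is then $\mathcal O(\nu_1\log(1/\epsilon))+\tilde{\mathcal O}(\nu_1d)$.

## 5. Least-squares regression

Theorem 2 concerns mean-square error and does not cover nonlinear methods, such as quasi-Newton methods. We remove both restrictions for Gaussian least squares. Let

$$
g(x,\xi)=\frac1N\sum_{i=1}^Na_ia_i^\top(x-x^*),\qquad a_i\sim\mathcal N(0,A)\ \text{independently}.
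$$

Here $\Phi(X)=X+(X+\operatorname{tr}(X)I)/N$. Thus $\Phi(I)=\nu I$ with $\nu=1+(d+1)/N$, and

$$
1-\frac1\nu=\Big(1+\frac N{d+1}\Big)^{-1}. \tag{16}
$$

For example, with the batch size $10$ and step size $0.7$ used in [8], even the exact inverse Hessian is mean-square unstable on this problem once $d\ge18$.

**Theorem 3** (Lower bound for all algorithms). *Let $d,N\ge3$ and $x^*\sim\mathcal N(0,A^{-1})$. Consider any randomized algorithm that knows $A$ and observes one gradient from each batch. Its output after $k$ batches satisfies*

$$
\mathbb P\big(\|\hat x_k-x^*\|_A^2\le\epsilon\big)\le\frac{\epsilon\,d}{(d-2)^2}\Big(1+\frac\iota{(d-2)^2}\Big)^k,
$$

*where*

$$
\iota=\frac{(d-1)(N-1)^2}{N-2}+\frac{(N+d-1)(N+d-3)}{2(N-2)} .
$$

The proof accumulates Fisher information as in the van Trees inequality [11]. It closes the recursion with Hardy's inequality [3], which states that, for $u\in H^1(\mathbb R^d)$ and $z\in\mathbb R^d$,

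$$
\int\frac{u(x)^2}{\|x-z\|^2}\,dx\le\frac4{(d-2)^2}\int\|\nabla u(x)\|^2dx . \tag{17}
$$

*Proof.* Take $A=I$ and condition on the internal randomness of the algorithm.

*Step 1: information in one gradient.* Let $e=x-x^*$, and first suppose that $\|e\|=1$. Then $g=(X/N)e+g_\perp$ with $X\sim\chi^2_N$. Given $X$, the vector $g_\perp$ is centered Gaussian on $e^\perp$ with covariance $(X/N^2)I$. Thus $Y=N^2\|g_\perp\|^2/X\sim\chi^2_{d-1}$ is independent of $X$.

By scaling, the density of $g$ for any $e\ne0$ is

$$
\varphi(g\mid e)=C_{N,d}\,\|e\|^{1-N}(e^\top g)^{(N-d-1)/2}\exp\Big(-\frac{N\|g\|^2}{2\,e^\top g}\Big)\,\mathbf 1\{e^\top g>0\}.
$$

For fixed $g\ne0$, the function $\sqrt\varphi$ extends smoothly to all $e\in\mathbb R^d$. Indeed, the exponential dominates every negative power of $e^\top g$, and hence of $\|e\|$.

At $\|e\|=1$, with $U=X+Y$, the score is

$$
\nabla_e\log\varphi=\frac{U-(N+d-1)}2\,e+\frac{N(U+N-d-1)}{2X}\,g_\perp .
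$$

It has mean zero. The variable $U\sim\chi^2_{N+d-1}$ is independent of $Y/X$, and $\mathbb E[Y/X]=(d-1)/(N-2)$. Therefore

$$
\mathbb E\|\nabla_e\log\varphi\|^2=\frac{N+d-1}2+\frac{d-1}{N-2}\Big((N-1)^2+\frac{N+d-1}2\Big)=\iota .
$$

For general $e$, this expectation is $\iota/\|e\|^2$.

*Step 2: recursion.* Let $\pi_k$ be the joint density of $x^*$ and the first $k$ gradients, and let $J_k=\mathbb E\|\nabla_{x^*}\log\pi_k\|^2$. Then $J_0=d$.

Suppose that $J_k<\infty$, and let $z$ be any function of the first $k$ gradients. Apply (17) to $u=\sqrt{\pi_k}$ with the gradients fixed, and then integrate over them. This gives

$$
\mathbb E\|z-x^*\|^{-2}\le J_k/(d-2)^2 . \tag{18}
$$

The score of the next observation is centered given $x^*$ and the past. If $x_k$ is the next query point, then (18) implies

$$
J_{k+1}=J_k+\iota\,\mathbb E\|x_k-x^*\|^{-2}\le\Big(1+\frac\iota{(d-2)^2}\Big)J_k .
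$$

Finally, apply (18) with $z=\hat x_k$ and use Markov's inequality. ∎

The formula for $\iota$ gives

$$
\frac\iota{(d-2)^2}=\frac N{d+1}\Big(1+\mathcal O\Big(\frac1d+\frac d{N^2}\Big)\Big).
$$

By Lemma 3 with $Q=A^{-1}$, the matrix $A^{-1}/\nu$ is a $(1/\nu,0)$-preconditioner. The parameter-free version of S-Broyden in Appendix A therefore attains the rate (16) asymptotically, without knowing $A$. As $\epsilon\downarrow0$, its number of batches is within a factor $1+\mathcal O(1/d+d/N^2)$ of that required by any algorithm covered by Theorem 3.

The restriction to one gradient per batch is necessary. In this noiseless model, a same-batch pair $(s,y)$ supplies the exact linear equation $y^\top(x-x^*)=s^\top g$.

## 6. Conclusion

A Bayesian secant update on independent batches learns from curvature and noise together. With unit steps, it matches the contraction rate of the best fixed preconditioner on convex problems, at any batch size. On stochastic quadratics, the optimal preconditioner is the inverse Hessian scaled by $1/\nu$. On Gaussian least squares with large enough batches, the resulting rate is nearly the limit for all methods that use one gradient per batch.

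The results are theoretical, and the dependence of the burn-in on $\delta$ is probably far from optimal. Reducing it, obtaining a limited-memory version, and competing with decreasing step sizes under additive noise remain open.

## Appendix A. Removing the parameters

Fix an integer $m\ge2$, which determines the budget $n=m^8+4m^7$. A *test* at $x$ returns $h(x)$, the Euclidean norm of the average of $m^5$ new gradient estimates. Start from $x=x_0$, test it, and set $\lambda=1/m$. Repeat the following $m^2$ times, stopping early if $h(x)=0$ or $\lambda=1$.

1. Run Algorithm 1 from $x$ for $m^6$ iterations, with $\rho=m^2$, $B_0=I$, and $G_0=h(x)^2I$. Abort the run if $m^5$ rejections occur. Test its last iterate $x'$.
2. If the run was completed and $h(x')^2\le e^{m^5}\lambda^{m^6}h(x)^2$, move to $x'$ and keep its test value. Otherwise, stay at $x$ and increase $\lambda$ by $1/m$.

This procedure uses at most $n$ gradients.

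**Proposition 2.** *For every $(\delta,0)$-preconditioner, there is a constant $C$, depending only on $d$, $\delta$, $H$, and $W$, with the following property. For $m\ge C$, with probability at least $1-C/m$, the final point $\hat x$ satisfies*

$$
V(\hat x)\le C\,(1-\delta+9/m)^n\,V(x_0).
$$

*Proof.* By (2), $V$ grows at least quadratically. Thus $\nabla V=WH\nabla F$ is onto, and $H$ is invertible. Convexity gives $V(x)\le\|H\nabla F(x)\|_W\|x-x^*\|_W$. Together with (2) and (8), this yields

$$
\delta V/4\le\|H\nabla F\|_W^2\le24V/\delta .
$$

By (8) and Chebyshev's inequality, the average $\bar g$ in a test satisfies $\|H(\bar g-\nabla F)\|_W^2\le\delta V/16$, except with probability at most $384/(\delta^2m^5)$. Hence, with probability at least $1-C/m^3$, every test satisfies $V/C\le h^2\le CV$. We assume this below. Stopping with $h(x)=0$ then returns $x^*$.

Let $\lambda_*$ be the smallest multiple of $1/m$ that is at least $1-\delta+1/m$. For large $m$, we have $\lambda_*<1$, and Theorem 1 applies to each run at $\lambda_*$ with $\theta\ge1/m$ and $\zeta=m^{-3}$. At the start of such a run, $\Psi_0+V(x)\le Ch(x)^2$ and $\chi\le C/h(x)^2$. Therefore $R\le Cm^4\log m<m^5$. Since $\rho/\lambda_*\le m^3$, inequality (5) gives

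$$
h(x')^2\le\exp(Cm^4\log^2m)\,\lambda_*^{m^6}h(x)^2 .
$$

Thus all runs at $\lambda_*$ succeed, except on an event of probability at most $1/m$.

Outside that event, $\lambda$ never exceeds $\lambda_*$, so fewer than $m$ runs fail. Each successful run multiplies $h^2$ by at most $t^{m^6}$, where $t=e^{1/m}\lambda_*\le1-\delta+4/m\le1$. Consequently,

$$
V(\hat x)\le C\,t^{\,m^8-m^7}V(x_0).
$$

The inequalities $m^8-m^7\ge(1-5/m)n$ and $t^{1-5/m}\le t+5/m$ complete the proof. ∎
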